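\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\he}{\hat{\boldsymbol{\eta}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Determinant Proof of Multiple Robustness for Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ratings logged by a recommender system are a biased sample of all user-item pairs. The multiple robust (MR) estimator of Li et al.\ corrects this by regressing the observed prediction errors on several inverse propensity models and imputation models. It is consistent when a linear combination from either family is accurate. In this paper, we give a simpler proof. The error of MR is a ratio of two determinants. The mean of the matrix in the numerator has dependent rows if the propensities are accurate, and dependent columns if the imputations are accurate. Chebyshev's inequality then finishes both cases at once, with no augmentation term, matrix inverse, or limit of the regression coefficients. We also make the original statement precise in two places. Consistency requires a regularity condition, which we supply. Unbiasedness under sample splitting holds for the augmented form used in the original argument, but is false for the estimator as literally defined. For the latter, our identity gives an exact replacement.
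\end{abstract}

\section{Introduction}
Recommender systems (RS) learn from the ratings that users choose to give, so the average error on the logged data is a biased measure of prediction quality. Two kinds of auxiliary models are used to remove this bias. Specifically, \citet{Steck} imputed the missing entries, and \citet{Schnabel} weighted the observed errors by inverse propensities. \citet{Wang} combined one model of each kind into a doubly robust (DR) estimator. \citet{Li} went further with a multiple robust (MR) estimator that accepts many candidates. Their main result (Theorem~1 there) says that MR is consistent if some linear combination of the inverse propensities, or of the imputed errors, is accurate. It adds that MR is unbiased when fitting and evaluation use different samples.

The original proof treats the two conditions by different means. For accurate imputations, it identifies the regression coefficients. For accurate propensities, it rewrites MR in an augmented form and asserts that a remainder tends to zero. However, the remainder contains coefficients fitted on the same data, so that step needs a further argument. The other proofs known to us introduce population coefficients, show that the fitted ones approach them, and evaluate the limit under each condition.

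In this paper, we eliminate the coefficients before taking any limit. One column operation expresses the error of MR through the determinant of a matrix of sample averages, and either condition visibly makes the mean of this matrix singular. The proof covers both conditions, arbitrary linear combinations, and duplicated candidates.

Two parts of the original statement cannot be proved word for word, because they are false when so read. Firstly, it lists no regularity condition, and we show that MR can be inconsistent even with bounded models and exact propensities. Our condition holds automatically for i.i.d.\ pairs with finite second moments. Secondly, the defining form and the augmented form of MR cease to agree once the sample is split. We prove unbiasedness for the augmented form, which is the one the original argument analyzes. For the defining form, we give a counterexample and a corrected statement.

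\section{Related Work}
{\bf Robustness of Regression Estimators.}
Using an inverse propensity as a regressor goes back at least to \citet{Firth} in survey sampling, and to \citet{Scharfstein} and \citet{Bang} for missing data. \citet{Chan} extended the device to multiple candidates, and \citet{HanWang} obtained multiple robustness by calibration. The principle behind the consistency of MR is stated by \citet[Section~3]{Robins}: least squares imputation is consistent if either the outcome regression or the inverse propensity is linear in the regressors. They identify the estimator with a DR estimator and appeal to DR theory, and \citet{Li} use the same augmentation. A second route passes to population least squares projections and their implied weights \citep{Kline,CZ}. \citet{HanDing} give a recent account of it that also allows a growing number of regressors. Our contribution is the proof, and we claim no novelty for the principle.

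\smallskip\noindent
{\bf Determinants and Unbiased Regression.}
Writing a Schur complement as a ratio of determinants is classical linear algebra. It is also known that drawing a sample in proportion to a Gram determinant removes the bias of regression, both in survey sampling \citep{Singh,Wywial} and under the name of volume sampling \citep{DW,DWH}. \citet{DM} showed that determinant and expectation commute for sums of independently weighted rank-one matrices, and our Theorem~\ref{th2} applies their idea to MR. We have not seen multiple robustness derived from the row and column dependence of a single matrix.

\section{The Proposed Proof}

\subsection{Problem Definition and Preliminary}
Let $\cD$ be the set of user-item pairs and $N=|\cD|$. A pair $t\in\cD$ has prediction error $e_t$, which is observed when $o_t=1$. The indicators $o_t$ are independent Bernoulli variables with means $p_t>0$. We are given $J$ propensity models $\hat p^1,\dots,\hat p^J$ and $K$ imputation models $\hat m^1,\dots,\hat m^K$. As in the analysis of \citet{Li}, the errors and the models are held fixed and only the indicators are random. All of them may change as $N\to\infty$, while $J$ and $K$ do not. Write
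\[
\av{f}=\frac1N\sum_{t\in\cD}f_t,
\qquad
\bu_t=\big(1/\hat p^1_t,\dots,1/\hat p^J_t,\ \hat m^1_t,\dots,\hat m^K_t\big)^T .
\]
The target is $\cE_{ideal}=\av{e}$, and the MR estimator is
\begin{equation}\label{mr}
\cE_{MR}=\av{\bu^T\he},
\qquad
\he\in\arg\min_{\boldsymbol\eta}\ \av{o\,(e-\bu^T\boldsymbol\eta)^2}.
\end{equation}
Every minimizer satisfies the normal equations
\begin{equation}\label{normal}
\av{o\,\bu\,(e-\bu^T\he)}=\boldsymbol 0 .
\end{equation}
The fitting problem depends on the candidates only through the space $\cV\subseteq\mathbb R^{\cD}$ spanned by the coordinates of $\bu$. From now on, $\bu$ may therefore list any basis of $\cV$, of size $d\le J+K$. Put $\hat G=\av{o\,\bu\bu^T}$ and $G=\av{p\,\bu\bu^T}$.

\begin{assumption}[Regularity]\label{reg}
There are constants $c,C>0$ and, for all large $N$, a choice of basis with
\[
\av{\|\bu\|^2+e^2}\le C,\qquad \det G\ge c,\qquad \max_t\|\bu_t\|^2/N\to0 .
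\]
\end{assumption}

For example, this holds if the errors, inverse propensities and imputations are bounded and $G$ has a nonsingular limit. Other sufficient conditions are given in the next section.

With \emph{different samples}, $\he$ is computed from a fitting sample, and the estimator is evaluated on a batch $\cS\subseteq\cD$ whose indicators are independent of that sample. The fitting sample may be a disjoint batch or an independent round of observation. Let $\av{\cdot}_{\cS}$ be the average over $\cS$. The unbiasedness argument of \citet{Li} concerns their equation~(3), combined over $j$, which is the augmented form
\begin{equation}\label{aug}
\cE^{+}_{MR}=\av{\bu^T\he+o\,q\,(e-\bu^T\he)}_{\cS},
\qquad q=\sum_{j=1}^J w_j/\hat p^j .
\end{equation}
Here the $w_j$ are the weights in condition (a) below if it holds, and any fixed weights otherwise. When the same observations on $\cD$ serve for both steps, \eqref{normal} gives $\cE^+_{MR}=\cE_{MR}$.

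\subsection{Multiple Robustness from One Determinant}

\begin{theorem}[Multiple Robustness]\label{th1}
Suppose that at least one of the following holds:

(a) $1/p=\sum_{j}w_j/\hat p^j$ on $\cD$ for some weights $w_1,\dots,w_J$;

(b) $e=\sum_{k}v_k\hat m^k$ on $\cD$ for some weights $v_1,\dots,v_K$.

\noindent
Then, under Assumption~\ref{reg}, $\cE_{MR}-\cE_{ideal}\to0$ in probability, whichever minimizer is used.

Moreover, with different samples and for every $N$, the mean of $\cE^+_{MR}$ given the fitting sample is $\av{e}_{\cS}$. In case (b), this is asserted when the fitting sample determines $\he$ uniquely.
\end{theorem}

The quantity $\av{e}_{\cS}$ equals $\cE_{ideal}$ for $\cS=\cD$, and averages to $\cE_{ideal}$ over a uniformly drawn batch. The uniqueness of $\he$ is taken for granted by \citet{Li}.

\begin{proof}
Consider the $(d+1)\times(d+1)$ matrix $\hat B$ below and its mean $B$:
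\[
\hat B=\begin{pmatrix}\av{o\,\bu\bu^T}&\av{o\,\bu\,e}\\[2pt] \av{\bu^T}&\av{e}\end{pmatrix},
\qquad
B=\E\hat B=\left\langle p\begin{pmatrix}\bu\\ 1/p\end{pmatrix}\begin{pmatrix}\bu^T& e\end{pmatrix}\right\rangle .
\]
Firstly, subtract from the last column of $\hat B$ the combination of the other columns with coefficients $\he$. By \eqref{normal}, the column becomes $(0,\dots,0,\cE_{ideal}-\cE_{MR})^T$. Hence
\begin{equation}\label{key}
\det\hat B=(\cE_{ideal}-\cE_{MR})\,\det\hat G .
\end{equation}

Secondly, (a) makes the last row of $B$ a combination of the other rows, and (b) makes the last column a combination of the other columns. In either case,
\begin{equation}\label{sing}
\det B=0 .
\end{equation}

Thirdly, each random entry of $\hat B$ is $\av{ofg}$, where $f$ is a coordinate of $\bu$ and $g$ is a coordinate of $(\bu^T,e)$. Its variance is at most
\[
N^{-2}\sum_t f_t^2g_t^2\ \le\ C\max_t\|\bu_t\|^2/N\ \to\ 0,
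\]
so $\hat B-B\to0$ in probability by Chebyshev's inequality. The entries of both matrices are bounded by the Cauchy--Schwarz inequality, and a determinant is Lipschitz on bounded sets. Thus $\det\hat B\to0$ in probability, while $\det\hat G\ge c/2$ with probability tending to one. By \eqref{key}, MR is consistent.

The last assertion is the usual DR calculation. Given the fitting sample, each $o_t$ in \eqref{aug} still has mean $p_t$, so $\cE^+_{MR}-\av{e}_{\cS}$ has conditional mean
\[
\av{(pq-1)(e-\bu^T\he)}_{\cS}.
\]
The first factor is zero under (a). Under (b), the coefficients of $e$ in the basis $\bu$ attain zero loss, so they are the unique minimizer and the second factor is zero.
\end{proof}

It is instructive to compare this with the shortest earlier consistency proof that we know, which follows the projection route. That proof solves for $\he=\hat G^{-1}\av{o\,\bu\,e}$ and introduces $\boldsymbol\eta^*=G^{-1}\av{p\,\bu\,e}$. It deduces $\he-\boldsymbol\eta^*\to\boldsymbol 0$ from the law of large numbers and the continuity of inversion, and then computes $\av{\bu^T\boldsymbol\eta^*}$ once under (a) and once under (b). The augmentation route needs such control of $\he$ in addition to the rewriting \eqref{aug}. Our proof keeps the law of large numbers and replaces the other steps by a column operation and an inspection of $B$. The limiting error is the same Schur complement $\det B/\det G$ in every approach, but here it never has to be computed.

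The proof also gives more than it claims. Equation \eqref{sing} needs only $1/p\in\cV$ or $e\in\cV$, so for consistency the accurate combination may mix the two families of models. The variance bound gives the rate $O_P(\max_t\|\bu_t\|/\sqrt N)$, which is $O_P(N^{-1/2})$ for bounded $\bu$.

\subsection{Unbiasedness with Determinantal Weighting}
In this subsection, we ask whether the defining form $\av{\bu^T\he}_{\cS}$ is also unbiased with different samples. Under (b), it equals $\av{e}_{\cS}$ whenever $\he$ is unique, as we just saw. Under (a), it can be biased, as the next section shows. Identity \eqref{key} tells us what is true instead.

\begin{theorem}[Exact Weighted Unbiasedness]\label{th2}
Under (a) or (b), for every $N$ and without Assumption~\ref{reg},
\[
\frac{\E[\cE_{MR}\,\det\hat G]}{\E[\det\hat G]}=\cE_{ideal}.
\]
\end{theorem}

\begin{proof}
Each $o_t$ enters $\hat B$ as the coefficient of a matrix of rank at most one, so $\det\hat B$ is affine in each $o_t$ separately. By independence, taking its expectation replaces every $o_t$ by $p_t$, and $\E\det\hat B=\det B=0$. Likewise $\E\det\hat G=\det G$, which is positive because $p>0$ and $\bu$ lists a basis. Now take expectations in \eqref{key}, which holds even when $\hat G$ is singular.
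\end{proof}

Theorem~\ref{th2} shows that the defining form is exactly unbiased if the law of the fitting sample is reweighted in proportion to $\det\hat G$. Evaluating it on an independent uniform batch does not change its mean. Unlike \eqref{aug}, the weight $\det\hat G$ requires no knowledge of which combination is accurate.

\section{In-depth Analysis of the Conditions}
In this section, we show that Assumption~\ref{reg} covers the usual settings, and give exact examples in which the literal reading of the original theorem fails.

\smallskip\noindent
{\bf Scope of the Regularity Condition.}
Suppose first that $p_t\ge1/\Gamma$ for a constant $\Gamma$ and that $\av{e^2}$ is bounded. In a basis with $\av{\bu\bu^T}=I$, we have $\av{\|\bu\|^2}=d$ and $\det G\ge\Gamma^{-d}$, and $\|\bu_t\|^2/N$ is the leverage of pair $t$. So Assumption~\ref{reg} holds as soon as the largest leverage tends to zero, the classical condition of \citet{Huber}. The candidates may be arbitrarily close to collinear.

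Suppose next that the triples $(x_t,e_t,o_t)$ are i.i.d., with $\bu_t=\bu(x_t)$, $\mathbb P(o_t=1\mid x_t,e_t)=p(x_t)>0$ and $\E[\|\bu_t\|^2+e_t^2]<\infty$. Discard coordinates of $\bu$ one at a time while one is almost surely a linear combination of the rest. Then $\E[p(x_t)\bu_t\bu_t^T]$ is positive definite, and the strong law gives the first two requirements almost surely. Convergence of the averages $\av{\|\bu\|^2}$ forces $\|\bu_N\|^2/N\to0$, which gives the third. Theorem~\ref{th1} thus applies conditionally on the features and errors, and consistency follows unconditionally by dominated convergence.

\smallskip\noindent
{\bf Effect of Learning the Models.}
Let the regressors $\tilde\bu$ be learned from the same observations, with $\av{\|\tilde\bu-\bu\|^2}\to0$ in probability for a fixed basis $\bu$ that satisfies Assumption~\ref{reg} and (a) or (b). Identity \eqref{key} is algebraic and holds for $\tilde\bu$. By the Cauchy--Schwarz inequality, replacing $\bu$ by $\tilde\bu$ changes each entry of $\hat B$ by $o_P(1)$. Hence MR remains consistent.

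\smallskip\noindent
{\bf Effect of Dropping Regularity.}
Take $J=K=1$, $N\ge3$, and
\[
p=\hat p\equiv\tfrac12,\qquad \hat m=(1,\,1/N,\,0,\dots,0),\qquad e=(0,\,1,\,0,\dots,0).
\]
Condition (a) holds and all these quantities are bounded. With probability at least $1/8$, the first pair is unobserved, while the second pair and some later pair are observed. The unique least squares fit is then $0\cdot(1/\hat p)+N\hat m$, so $\cE_{MR}=1+1/N$ and $\cE_{ideal}=1/N$. Thus MR is inconsistent, and Assumption~\ref{reg} cannot simply be omitted.

\smallskip\noindent
{\bf Effect of Sample Splitting.}
Take $J=K=1$, two users and three items. For each user, let
\[
p=\hat p=(1,\,1,\,\tfrac12),\qquad \hat m=(1,\,0,\,0),\qquad e=(0,\,0,\,1).
\]
Condition (a) holds and $\cE_{ideal}=1/3$. Fit on the first user and evaluate on the second. The fit minimizes
\[
(\eta_1+\eta_2)^2+\eta_1^2+o_3(1-2\eta_1)^2,
\]
whose unique solution is $\hat\eta_1=-\hat\eta_2=2o_3/5$. The imputed errors are $(0,\hat\eta_1,2\hat\eta_1)$, and therefore
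\[
\E\av{\bu^T\he}_{\cS}=\E\hat\eta_1=\tfrac15\ne\tfrac13 .
\]
The two samples are disjoint, independent, and identical in composition. So sample splitting does not make the defining form unbiased. This is the form that Algorithm~1 of \citet{Li} evaluates, taken here with ridge parameter zero. The values of $\det\hat G$ at $o_3=0$ and $o_3=1$ are in the ratio $1:5$, so the weighted mean is $\frac56\cdot\frac25=\frac13$, in agreement with Theorem~\ref{th2}.

\section{Conclusion}
In this paper, we prove the multiple robustness of MR by writing its error as a ratio of determinants. Accurate propensities and accurate imputations make the same matrix singular, the former through its rows and the latter through its columns. Letting the sample grow in this identity gives consistency, and taking its expectation gives exact unbiasedness under determinantal weighting. With sample splitting alone, unbiasedness holds for the augmented form and can fail for the defining form. A question for future work is whether weighting mini-batches by their Gram determinants improves MR learning in practice.

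\end{document}
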